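# Faster minimization of ordered weighted sums of functions in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize an ordered weighted sum of $n$ affine functions over an intersection of $p$ half spaces in $\mathbb R^d$. The dimension $d$ is fixed, and the weights are nonincreasing and take at most $q\ge2$ distinct values. Ogryczak and Tamir solved the case of the sum of the $k$ largest functions, where $q=2$, in $O(p+n)$ time. We obtain $O(p+n\log q)$ expected time whenever $q\le n^\delta$, for a constant $\delta=\delta(d)>0$. Algebraic computation trees need $\Omega(n\log q)$ steps to find the optimal value. For unrestricted $q$ the expected number of arithmetic operations is $O(p+n\log^{\max(d,2)}q)$ on real input. It is $O(p+n\log^2q)$, in every fixed dimension, on rational input whose numbers have $n^{O(1)}$ bits. The same bounds hold for the rectilinear ordered median problem with nonnegative nonincreasing weights, improving the $O(n\log^{2d}n)$ bound of Kalcsics, Nickel, Puerto and Tamir.

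*Keywords:* Algorithms; Computational geometry; Ordered median; $k$-centrum; Location; Rank regression

## 1. Introduction

Let $g_1,\dots,g_n$ be affine functions on $\mathbb R^d$, and let $Q$ be an intersection of $p$ half spaces. Let $\lambda_1\ge\dots\ge\lambda_n$ be weights with at most $q$ distinct values. The *ordered sum* at $x$ multiplies the largest of the numbers $g_i(x)$ by $\lambda_1$, the second largest by $\lambda_2$, and so on. We study its minimization over $Q$ when $d$ is fixed.

Ogryczak and Tamir [18] minimized the sum of the $k$ largest functions in deterministic $O(p+n)$ time, improving on Tokuyama [20]. They noted that their method remains linear for constant $q$. It needs one threshold variable for each distinct weight, and the algorithm of Zemel [21], on which it relies, is linear only when the number of these variables is fixed. For general weights they left open whether their formulation improves the $O(n\log^{2d}n)$ bound of Kalcsics et al. [14] for the rectilinear ordered median problem. That bound comes from the search method of Cohen and Megiddo [7], and we know of no better one for general real data. For $L$-bit integer data one can use the ellipsoid method, as Černý et al. [4] do for rank regression. In fixed dimension this costs $O(L+\log n)$ sorts, so its bound reaches $O(n\log^2n)$ only for $L=O(\log n)$.

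We give three Las Vegas algorithms. The first extends the theorem of [18] from constant $q$ to all $q\le n^\delta$, with the optimal term $n\log q$. The second halves the exponent $2d$ for real input and $d\ge2$. The third makes the exponent equal to 2 in every fixed dimension, provided that the input numbers are rationals with polynomially many bits.

The nested search that we use goes back to Megiddo [16], and its version with cuttings appears in [1,2]. The closest work in technique is that of Ashur and Har-Peled [2] on undecided linear programs. In linear time they use $O(\log^{d-1}n)$ separation queries for $d\ge2$. There the $n$ hyperplanes are listed and the oracle returns one of them. Here there are $\Theta(n^2)$ implicit hyperplanes $g_i=g_{i'}$, and a subgradient need not be normal to any of them. Discarding points by a query at their centerpoint is taken from [2,11]. The use of Forster's transform [9] to settle a fixed fraction of the data per round is taken from [8,13]. Our main new step is Lemma 10, which discards a fixed fraction of a whole family of subproblems at the cost of one sort.

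Section 2 states the results and proves them, first for affine functions and then for location models. Section 3 discusses an application and the remaining gaps.

## 2. A cutting plane formulation

For $u\in\mathbb R^n$ let $\theta_i(u)$ be its $i$th largest component, and put $\Lambda(u)=\sum_i\lambda_i\theta_i(u)$. Write $g=(g_1,\dots,g_n)$. To *solve* the problem is to find a minimizer of $\Lambda(g(x))$ over $Q$ and its value, or to report infeasibility or unboundedness. Time is measured on a real RAM with unit cost arithmetic, comparisons and random integers. We take $2\le q\le n$.

**Theorem 1.** *Fix $d$. There is a $\delta>0$ such that the problem can be solved within the following expected times.*

*(a) $O(p+n\log q)$ if $q\le n^\delta$. When also $p\le\sqrt n$, the algorithm is deterministic.*

*(b) $O(p+n\log^{\max(d,2)}q)$ for arbitrary real input.*

*(c) $O(p+n\log^2q)$ if every input number is a rational with at most $n^c$ bits, where $c$ is any fixed constant.*

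If $q>n^\delta$ then $\log n=O(\log q)$. Given (a), it therefore suffices to prove (b) and (c) with $\log n$ in place of $\log q$. We assume that $n$ is large.

**Normalization.** Treat each orthant separately and change signs, so that $x\ge0$. Test feasibility by linear programming. Add the constraint $\sum_jx_j\le M$, and add $\ell(x)=\sum_j\varepsilon^jx_j$ to the objective, where $M$ is large and $\varepsilon>0$ is small given $M$. For each subset of the $p$ constraints there is now a unique minimizer, the lexicographically first minimizer of $\Lambda(g(x))$. The original problem is unbounded on the orthant exactly when the minimizer has $\sum_jx_j=M$.

In Section 2.3 we take $M$ and $1/\varepsilon$ to be integers with $n^{O(1)}$ bits, which suffices by Cramer's rule. Elsewhere they are symbols. They never enter the simplices that we construct or the values that we sort. They occur only in linear programs of fixed dimension and in their solutions, as polynomials or rational functions of bounded degree.

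By uniqueness and Helly's theorem, the problem is LP-type of dimension at most $d$ in the $p$ constraints. Clarkson's algorithm [6,10] reduces it, in $O(p)$ expected time, to an expected $O(1)$ instances with $O(\sqrt p)$ constraints. **It is thus enough to prove the bounds with $p^2$ in place of $p$.** For $p\le\sqrt n$ this reduction is not needed.

Finally, map $x$ to $y=(1,x)/(1+\sum_jx_j)$ in the simplex
$$\Delta=\{(y_0,\dots,y_d)\ge0:\ \textstyle\sum_jy_j=1\}.$$
The feasible set becomes a polytope $P\subset\Delta$ on which $y_0>0$. After multiplication by $y_0$, affine functions of $x$ become linear forms in $y$, and we keep their names. We must minimize $F(y)/y_0$ over $P$, where
$$F=\ell+\Lambda(g)=\max_\pi F_\pi,\qquad F_\pi=\ell+\sum_i\lambda_ig_{\pi(i)},$$
and $\pi$ ranges over permutations.

**Cuts.** We keep the best feasible point found, its value $t$ (initially $\infty$), and a list of forms $F_\pi$. Let
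$$K=\{y\in P:\ F_\pi(y)<ty_0\text{ for all listed }F_\pi\}.$$
This set is convex, it only shrinks, and it contains every feasible point of value below $t$. To *clear* a set is to make it disjoint from $K$. Clearing $\Delta$ solves the problem.

We use two kinds of *LP operations*.

- A *test* finds a point of $K$ in a given simplex, or reports that there is none.
- A *cut* applies to a simplex $\tau$ on which $F$ equals a known $F_\pi$. It minimizes $F_\pi(y)/y_0$ over $P\cap\tau$, which is a linear program in $x$. It then updates the best point and lists $F_\pi$. This clears $\tau$.

By [16], $N$ such operations take $O(N(p+N))=O(p^2+N^2)$ time in total. We count them separately from the other work.

**Freezing.** Suppose that at every point of a simplex $\sigma$, some nonincreasing ordering of $g$ gives the fixed weight $\mu_i$ to each $g_i$ with $i\in S$. We may then *freeze* these functions on $\sigma$: add $\sum_{i\in S}\mu_ig_i$ to $\ell$, and delete the functions together with their weights. The smaller instance agrees with $F$ on $\sigma$. Its linear pieces are among the $F_\pi$, so cuts may be computed from it.

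**Splitting.** A linear form *crosses* a simplex if it takes both positive and negative values there. A pair of functions crosses if their difference does. A form that does not cross $\sigma$, and is nonnegative at its barycenter, is nonnegative on all of $\sigma$.

To *split* $\sigma$ is to cover it by simplices of the same dimension with disjoint relative interiors. If all facets of the pieces are cleared, then $K\cap\sigma$, being connected, lies in a single piece. Tests identify this piece, or show that $\sigma$ is cleared.

The cutting lemma [5] splits $\sigma$, in $O(m)$ time, into $O(1)$ pieces each crossed by at most half of $m$ given forms. We call this *halving*.

**Lemma 1.** *Let $\mathcal F$ consist of $m\ge2$ forms, and let $0\le e\le j$. Clearing a $j$-simplex reduces to clearing $O(\log^{j-e}m)$ simplices, each of which has dimension $e$ or is crossed by no form of $\mathcal F$. The reduction uses $O(\log^{j-e}m)$ halvings and tests.*

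**Proof.** If $j=e$, or no form crosses, there is nothing to do. Otherwise halve the simplex with respect to the forms crossing it. Clear the facets of the pieces recursively, and continue in the piece that meets $K$. After $O(\log m)$ halvings no form crosses. The count follows by induction on $j$. □

### 2.1. Minimizing ordered sums with few distinct weights

We use Matoušek's partition theorem [15]. Given $m$ points in $\mathbb R^D$ and $2\le s\le\sqrt m$, put $b=\lceil m/s\rceil$. In deterministic $O(m\log s)$ time the points can be partitioned into classes of size between $b$ and $2b$, each enclosed in a relatively open simplex. Every hyperplane meets without containing at most $\kappa=O(s^{1-1/D})$ of these simplices.

Represent a function by its $d+1$ coefficients followed by its index, so that the points are distinct. Put $D=d+2$ and $\alpha=1/(2D)$. Clip the closures of the enclosing simplices to a bounding box. Each class then lies in a polytope with $O(1)$ vertices, and each vertex defines a linear form. Let $\mathcal F$ be the set of the $O(s^2)$ differences of these forms. Precompute the sum of the functions in each class, and store the weights as at most $q$ runs.

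**Lemma 2.** *Let $q\le s$. If no form of $\mathcal F$ crosses $\tau$, then all but $O(qms^{-\alpha})$ of the $m$ functions can be frozen on $\tau$. The smaller instance is found in time $s^{O(1)}$ plus its size.*

**Proof.** For a class $A$, let $[l_A,u_A]$ be the range of its vertex forms at the barycenter $y^\circ$ of $\tau$. Each real number is interior to at most $\kappa$ of these intervals, since fixing the value at $y^\circ$ defines a hyperplane in $\mathbb R^D$.

Say that $A$ and $A'$ *overlap* if $u_A>l_{A'}$ and $u_{A'}>l_A$. If they overlap and $l_{A'}\le l_A$, then all numbers slightly above $l_A$ are interior to the interval of $A'$. Hence there are at most $s\kappa$ overlapping pairs. Put $Y=\sqrt{s\kappa}=O(s^{1-\alpha})$. At most $2Y$ classes overlap more than $Y$ others.

List the functions class by class, in nonincreasing order of $l_A+u_A$. Suppose that $A$ precedes $A'$, but a member of $A'$ exceeds a member of $A$ at some $y\in\tau$. Then a vertex form of $A'$ exceeds one of $A$ at $y$. Their difference does not cross $\tau$, so the same holds at $y^\circ$. Thus
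$$u_A-l_{A'}\ge u_{A'}-l_A>0,$$
and the classes overlap.

Consequently, if $A$ overlaps at most $Y$ classes, a stable sort of the list at any $y\in\tau$ moves each member of $A$ by at most $2b(Y+1)$ positions. Freeze such a class if the weights are constant on all positions within this distance of its block. Each of the fewer than $q$ changes of weight obstructs $O(Y)$ classes. So $O(qY)$ classes remain, containing $O(qYb)=O(qms^{-\alpha})$ functions. The frozen classes are handled through their precomputed sums. □

**Proof of Theorem 1(a).** Let $w=\omega q$ and $s=w^{2/\alpha}$, where $\omega$ is a large integer constant. We clear a simplex $\sigma$, on which $m$ functions remain, as follows.

If $m<s^2$, triangulate the arrangement of all pairwise differences inside $\sigma$, and cut on every piece.

Otherwise compute the partition, and apply Lemma 1 to $\mathcal F$ with $e=0$. This produces $O(\log^ds)\le w^{1/10}$ simplices crossed by no form of $\mathcal F$. Clear each of them recursively after applying Lemma 2. It leaves $O(qm/w^2)\le m/w$ functions. Both inequalities hold when $\omega$ is large enough.

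At depth $i$ there are at most $w^{i/10}$ calls, each with at most $n/w^i$ functions. The partitions and the smaller instances therefore take $O(n\log s)=O(n\log q)$ time in total. The depth is at most $\log_wn$, so there are $O(n^{1/10})$ calls. Each uses $s^{O(1)}$ further time and LP operations. The total time is
$$O(p^2+n\log q+n^{1/5}q^{C})$$
for a constant $C=C(d)\ge1$. Take $\delta=4/(5C)$. □

**Proposition 3.** *Computing the optimal value requires $\Omega(n\log q)$ steps of an algebraic computation tree, even for $d=1$ and $p=2$.*

**Proof.** Let $Q$ be a point and let the $g_i$ be constants $u_i$. Let $\lambda$ take each of the values $1,\dots,q$ at least $\lfloor n/q\rfloor$ times. The equations $\Lambda(u)=\sum_i\lambda_i^2=\sum_iu_i^2$ imply $\sum_i(\theta_i(u)-\lambda_i)^2=0$. Hence they hold exactly when $u$ is a permutation of $\lambda$.

There are at least $(q!)^{\lfloor n/q\rfloor}=2^{\Omega(n\log q)}$ such points. By Ben-Or's theorem [3], recognizing a subset of $\mathbb R^n$ with $W$ components takes $\Omega(\log W)-O(n)$ steps. This settles large $q$. For bounded $q$, every $u_i$ must be read. □

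### 2.2. Minimizing ordered sums with arbitrary real weights

**Lemma 4.** *A simplex crossed by $O(n)$ pairs can be cleared in $O(n\log n)$ time with $O(\log^dn)$ LP operations.*

**Proof.** A pair crosses exactly when it is strictly ordered in opposite ways at two vertices. Listing inversions by merge sort finds all these pairs in $O(n\log n)$ time.

Sort the functions at the barycenter. A function in no crossing pair keeps its position under a stable sort at any other point of the simplex, so it can be frozen. With $k$ crossing pairs, at most $2k$ functions remain.

Run the search of Lemma 1, with $e=0$, on the crossing pairs. In every call, update the list and freeze again. When no pair is left, one cut suffices. The time in dimension $j$ satisfies
$$T_j(k)\le O(k\log(k+1))+O(1)\,T_{j-1}(k)+T_j(\lfloor k/2\rfloor),$$
with constant time when no pair crosses. Induction on $j$ gives $T_j(k)=O(1+k\log(k+1))$. □

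We use the $\varepsilon$-net theorem [12] in the following form. Sample $O(\rho\log n)$ members uniformly from a family of forms, where $2\le\rho\le n$. With probability at least $1-n^{-2}$, every simplex crossed by no sampled form is crossed by at most a $1/\rho$ fraction of the family.

Let $H$ consist of such a sample from all differences $g_i-g_{i'}$, with $\rho=n$, together with the coordinate forms $y_0,\dots,y_d$. Thus $|H|=O(n\log n)$. Call a simplex *light* if no form of $H$ crosses it. When the sample is good, Lemma 4 applies to every light simplex.

From now on $\rho=\lceil n^\gamma\rceil$ for a small constant $\gamma>0$. A *batch* is a family of $\rho^{O(1)}$ simplices of equal dimension. All exponents in $\rho^{O(1)}$ depend only on $d$. We choose $\gamma$ so that these quantities, even multiplied by powers of $\log n$, are $O(\sqrt n)$. Computations polynomial in the size of a batch are then negligible, and all LP operations together cost $O(p^2+n)$.

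We analyze runs in which all samples are good. There are $O(\sqrt n)$ samples, so this has probability $1-o(1)$. Cuts are valid in every run, and we output an answer only after checking that $K=\emptyset$. A run that fails this check, or exceeds a fixed multiple of its time bound, is restarted. This gives Las Vegas algorithms.

Recall that $r$ points in $D$ dimensions have a *centerpoint* in their convex hull, computable in $r^{O(1)}$ time. Every closed half space containing it contains at least $r/(D+1)$ of the points.

**Lemma 5.** *A batch of points can be cleared in $O(n\log^2n)$ time.*

**Proof.** Let $z$ be a centerpoint of those points that are in $K$. Then $z\in K$. Sort at $z$ and cut on $\{z\}$. The half space $F_\pi(y)\ge ty_0$ now contains $z$ and misses $K$, so a fixed fraction of the points is cleared. Repeat $O(\log n)$ times. □

**Lemma 6.** *Consider a batch of $j$-simplices, $j\ge1$. By clearing $O(1)$ batches of $(j-1)$-simplices, and in $O(n\log^2n)$ further time, we can replace each uncleared member $\sigma$ by a light $j$-simplex that contains $K\cap\sigma$.*

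**Proof.** We work in rounds. First group the forms of $H$ by their signs at all vertices of the current batch. This is point location in an arrangement of $\rho^{O(1)}$ hyperplanes in the space of forms. It takes $\rho^{O(1)}$ preprocessing time and $O(\log n)$ time per form [17].

The forms of $H$ crossing a member $\sigma$ are a union of groups, so we can sample $O(\rho\log n)$ of them uniformly. Split $\sigma$ by triangulating the arrangement of this sample. Clear the facets of all pieces of all members as one batch. Replace each member by its piece that meets $K$, if there is one.

A round divides the number of forms crossing each member by at least $\rho$, and it does not enlarge the batch. After $O(1/\gamma)$ rounds all members are light. □

**Lemma 7.** *A triangle can be cleared in $O(n\log^2n)$ time.*

**Proof.** Sample a set $\mathcal F$ of $O(\rho\log n)$ forms of $H$ crossing the triangle. Halve with respect to $\mathcal F$, and continue halving *all* pieces until none is crossed by $\mathcal F$. This gives a tree of depth $O(\log\rho)$ with $\rho^{O(1)}$ triangles. Apply Lemmas 5 and 6 to the batch of all their edges. Afterwards any one edge can be cleared in $O(n\log n)$ time by Lemma 4.

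Descend from the root. At each node, clear the $O(1)$ edges of its children and move to the child that meets $K$. In $O(n\log^2n)$ time we reach a leaf, and the number of crossing forms of $H$ has dropped by a factor of $\rho$. After $O(1/\gamma)$ repetitions the triangle is light, and Lemma 4 clears it. □

**Proof of Theorem 1(b).** For $d\ge2$, apply Lemma 1 to $\Delta$ and $H$ with $e=2$. We must clear $O(\log^{d-2}n)$ triangles and light simplices, at a cost of $O(n\log^2n)$ each. For $d=1$, take $e=0$ and clear $O(\log n)$ light simplices by Lemma 4. □

### 2.3. Minimizing ordered sums with rational data

Assume the hypothesis of Theorem 1(c). Call a rational *short* if it has $n^{O(1)}$ bits. The coefficients of $P$ and of every $F_\pi$ are short. Put $\eta=n^{-2}$.

We shall clear a batch of any dimension in $O(n\log^2n)$ time. The first step confines the part of $K$ in each member to a region where the forms of $H$ are almost constant in relative terms.

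**Lemma 8.** *Consider a batch of light $j$-simplices $\sigma_i$ with short vertices, $j\ge1$. By clearing $O(1)$ batches of $(j-1)$-simplices with short vertices, and in $O(p+n\log n)$ further time, we can find the following for each uncleared $\sigma_i$: a polytope $B_i\subset\mathbb R_+^{d+1}$ with $O(1)$ vertices, and a nonzero point $a_i\in B_i$. Every point of $K\cap\sigma_i$ is a positive multiple of a point of $B_i$, and*
$$|h(y-a_i)|\le\eta\,|h(a_i)|\qquad(h\in H,\ y\in B_i).\tag{1}$$

**Proof.** We describe the steps for one member $\sigma$, with vertices $v_0,\dots,v_j$. All members are processed simultaneously.

A point in the relative interior of $\sigma$ is a positive multiple of $v_0+\sum_{k=1}^j\beta_kv_k$, with unique $\beta_k>0$. The closure of the set $\beta_k=\beta$ is a $(j-1)$-simplex, which we call a *wall*. Its vertices are $(v_0+\beta v_k)/(1+\beta)$ and the $v_l$ with $l\ne0,k$.

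Clear the facets of $\sigma$ and the walls $\beta_k=(1+\eta)^{\pm U}$, for an integer $U=n^{O(1)}$ specified below. Next, if $t$ is finite, sort at the best point to obtain a permutation $\pi$. Minimize $F_\pi(y)/y_0$ over
$$P\cap\{g_{\pi(1)}\ge\dots\ge g_{\pi(n)}\}.$$
Here $F=F_\pi$, so the minimizer can serve as the new best point. Its value $t$ is short, with a bound that does not depend on $U$.

Now $K\cap\sigma$ is defined by strict and weak inequalities with short coefficients in fixed dimension. If it is nonempty, it contains a short point [19, Chapter 10]. This point is in the relative interior of $\sigma$, so all its $\beta_k$ lie between $2^{-n^{O(1)}}$ and $2^{n^{O(1)}}$. Choose $U$ in advance so that this range is strictly between the two walls. By convexity, all of $K\cap\sigma$ lies between them.

Locate each $\beta_k$ among the numbers $(1+\eta)^u$, for integers $|u|\le U$, by $\rho$-ary search on $u$. A round clears $O(\rho)$ walls per member and then tests on which sides $K\cap\sigma$ lies. The powers are computed by repeated squaring and are short. There are $O(1+\log U/\log\rho)=O(1)$ rounds.

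We obtain numbers $b_k$ with $b_k\le\beta_k\le(1+\eta)b_k$ throughout $K\cap\sigma$. Let $B$ consist of the vectors $v_0+\sum_k\beta_kv_k$ satisfying these bounds, and let $a=v_0+\sum_kb_kv_k$. Since $\sigma$ is light, no $h\in H$ takes opposite signs at two of its vertices. Therefore, for $y\in B$,
$$|h(y-a)|\le\eta\sum_kb_k|h(v_k)|\le\eta|h(a)|.\qquad\square$$

The next lemma uses the following result of Diakonikolas, Tzamos and Kane [8, Theorem 1.5]. Given $r$ nonzero vectors $a_i\in\mathbb R^m$, a randomized strongly polynomial algorithm finds one of two objects with high probability. The first is a proper subspace $V$ containing more than $r\dim V/m$ of the vectors. The second is an invertible matrix $A$ with
$$\frac1r\sum_i\frac{(Aa_i)(Aa_i)^T}{\|Aa_i\|_2^2}\succeq\frac1{2m}I.\tag{2}$$
Either output can be checked. Coinciding vectors may be made distinct by rescaling.

**Lemma 9.** *There is a constant $\Gamma=\Gamma(d)$ with the following property. Given nonzero vectors $a_1,\dots,a_r\in\mathbb R^{d+1}$, one can find in expected $r^{O(1)}$ time a set $W$ of indices, scalars $\mu_i>0$ for $i\in W$, and $\nu=O(1)$ vectors $f_1,\dots,f_\nu$ in the convex hull of the $\mu_ia_i$, such that for every linear form $h$:*

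*(i) $|h(\mu_ia_i)|\le\Gamma\|h\|$ for all $i\in W$, where $\|h\|=\max_k|h(f_k)|$;*

*(ii) for each $k$, at least $r/\Gamma$ indices $i\in W$ satisfy $h(\mu_ia_i)\ge h(f_k)$.*

**Proof.** Apply the algorithm above, passing to the subspace whenever it returns one. We end with an $m$-dimensional subspace $V$ containing at least $rm/(d+1)$ of the vectors, and a matrix $A$ satisfying (2) for them. Let $W$ index these vectors. Use the coordinates on $V$ given by $A$, and choose $\mu_i$ so that $\mu_ia_i$ has maximum norm 1. Its Euclidean norm is then between 1 and $\sqrt m$.

Partition $[-1,1]^m$ into $J=O(1)$ boxes of diameter at most $1/(4\sqrt m)$. Call a box *heavy* if it contains at least $|W|/(4m^2J)$ of the scaled vectors. Let the $f_k$ be centerpoints of the vectors in the heavy boxes, one for each box. This gives (ii).

For (i), we may assume that $h$ has Euclidean norm 1 on $V$. By (2), the average of $h(\mu_ia_i)^2$ over $W$ is at least $1/(2m)$. Each term is at most $m$, so the boxes that are not heavy contribute at most $1/(4m)$. Hence some vector in a heavy box has $|h(\mu_ia_i)|\ge1/(2\sqrt m)$. The centerpoint of that box gives $\|h\|\ge1/(4\sqrt m)$. Thus $|h(\mu_ia_i)|\le\sqrt m\le4m\|h\|$ for all $i\in W$. □

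**Lemma 10.** *Given a batch of $r$ simplices, with $B_i$ and $a_i$ as in Lemma 8, at least $r/\Gamma$ of them can be cleared in expected $O(n\log n)$ time.*

**Proof.** Apply Lemma 9. For $i\in W$ multiply $a_i$ and $B_i$ by $\mu_i$, which preserves (1).

Put $X=2|H|$ and $z=\sum_k\xi_kf_k$, where the $\xi_k$ are independent and uniform in $\{1,\dots,X\}$. Consider $h\in H$ with $\|h\|=|h(f_k)|>0$. Once the other coefficients are fixed, at most one value of $\xi_k$ gives $|h(z)|<\|h\|/2$. So with probability at least $1/2$,
$$|h(z)|\ge\|h\|/2\qquad\text{for all }h\in H.\tag{3}$$
Check this in $O(|H|)$ time, and resample until it holds.

Let $E$ be the set of vectors $y-a_i$, where $i\in W$ and $y$ is a vertex of $B_i$. Choose $u_1,\dots,u_e\in E$ forming a basis of the span of $E$ whose determinant has maximum absolute value. By Cramer's rule, each $u\in E$ is a combination of them with coefficients in $[-1,1]$. Define
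$$R=z+\nu X\sum_{l=1}^e[-1,1]\,u_l.$$

By (1) and Lemma 9(i), $|h(u_l)|\le\eta\Gamma\|h\|$ for $h\in H$. Since $X=O(n\log n)$, we have $\nu Xe\eta\Gamma<1/2$ for large $n$. It follows from (3) that every $h\in H$ either has a constant strict sign on $R$ or vanishes on $R$.

The coordinate forms belong to $H$, and $z$ is nonnegative and nonzero. So $R$ lies in $\mathbb R_+^{d+1}\setminus\{0\}$. Its radial projection $R'$ to $\Delta$ is a polytope with $O(1)$ vertices, which splits into $O(1)$ light simplices. Clear them by Lemma 4.

Now there is a linear form $G$ with $G\ge0$ on $R'$ and $G<0$ on $K$. If $P\cap R'=\emptyset$, separate these two polytopes strictly. Otherwise the maximum of the listed forms $F_\pi-ty_0$ is nonnegative on $P\cap R'$. By linear programming duality, a convex combination of these forms, plus a form that is nonpositive on $P$, is nonnegative on $R'$. This sum is negative on $K$. The algorithm does not need to compute $G$.

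Since $G\ge0$ on $R$,
$$G(z)\ge\nu X\sum_l|G(u_l)|\ge\nu X|G(u)|\qquad(u\in E).$$
Let $k$ maximize $G(f_k)$. As $G(z)\ge0$, we have $G(f_k)\ge0$ and $G(z)\le\nu XG(f_k)$. Hence $G(f_k)\ge|G(u)|$ for all $u\in E$.

By Lemma 9(ii), at least $r/\Gamma$ indices $i\in W$ have $G(a_i)\ge G(f_k)$. For each such $i$ and each vertex $y$ of $B_i$,
$$G(y)=G(a_i)+G(y-a_i)\ge0.$$
No positive multiple of a point of $B_i$ can then lie in $K$, so $\sigma_i$ is cleared. Tests identify the cleared members. □

**Proof of Theorem 1(c).** We show by induction on $j$ that a batch of $j$-simplices with short vertices can be cleared in $O(p^2+n\log^2n)$ expected time. Lemma 5 covers $j=0$.

For $j\ge1$, apply Lemma 6 and then Lemma 8. Together they clear $O(1)$ batches of dimension $j-1$. The vertices in Lemma 6 remain short, because they come from $O(1)$ rounds of intersecting simplices with hyperplanes that have short coefficients. Finally, apply Lemma 10 to the uncleared members $O(\log n)$ times. The simplices constructed in Lemma 10 never enter a batch, so their bit lengths play no role.

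The number of rounds depends on $c$ and $\gamma$, but the exponent in the size of each batch depends only on $d$, as required. Taking the batch $\{\Delta\}$ completes the proof. □

### 2.4. Solving the rectilinear ordered median location problem

**Theorem 2.** *If $\lambda_n\ge0$, then Theorem 1 also holds when each $g_i$ is given as the maximum of a fixed number of affine functions. The constant $\delta$ then depends on this number as well.*

**Proof.** Since the weights are nonnegative, $F$ is the maximum of the forms obtained by choosing a permutation and one piece of each function. These forms replace the $F_\pi$.

For (b) and (c), take pairs among all $O(n)$ pieces, including two pieces of the same function. In Lemma 4, freeze a function if none of its pieces is in a crossing pair. It is then linear on the simplex, and its weak order relative to every other function at the barycenter holds throughout. In Lemma 8, sort all the pieces to obtain a polytope on which $F$ is linear. Nothing else changes.

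For (a), give all functions equally many pieces by repetition, and represent a function by the coefficients of all its pieces and its index. This increases $D$ by a constant factor. A vertex of a class polytope now defines a tuple of forms, and $\mathcal F$ contains all differences of all these forms.

In Lemma 2, call a class *impure* if, for some two piece indices, the difference of their values at $y^\circ$ takes both signs on its polytope. There are $O(\kappa)$ impure classes. In any other class one piece index is maximal at $y^\circ$ for all vertices. Since $\mathcal F$ does not cross $\tau$, it is maximal throughout $\tau$ for all vertices, and hence for all members. Use this piece to define the interval and the sum of the class.

Each number is interior to $O(\kappa)$ of these intervals. Place the impure classes anywhere in the list, declare that they overlap all others, and never freeze them. There are still $O(s\kappa)$ overlapping pairs, so the rest of the proof applies. In the base case, use the arrangement of all pairs of pieces. □

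Given points $v^1,\dots,v^n\in\mathbb R^d$ with demand weights $w_i\ge0$, the rectilinear ordered median problem has
$$g_i(x)=w_i\|x-v^i\|_1=\max_{\zeta\in\{-1,1\}^d}w_i\,\zeta\cdot(x-v^i).$$
Theorem 2 therefore applies for all $\lambda_1\ge\dots\ge\lambda_n\ge0$. In the plane it improves the $O(n\log^4n)$ bound of [14] to $O(n\log^2n)$ expected time on real input. For fixed $d\ge3$ it gives $O(n\log^dn)$ on real input, and $O(n\log^2n)$ on rational input with polynomially many bits per number. The $l_\infty$ norm, and any other fixed polyhedral norm, is covered in the same way.

## 3. Related problems and extensions

Theorem 1 allows negative weights. It therefore covers rank regression with monotone scores [4], where the $g_i$ are the residuals and $d$ is the number of regressors. For fixed $d$, and rational data and scores with polynomially many bits, an exact rank estimator can be computed with $O(n\log^2n)$ expected arithmetic operations.

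Three gaps remain.

- For $q>n^\delta$, our best upper bound exceeds the lower bound of Proposition 3 by a factor of $\log n$, even when $d=1$.
- For $d\ge3$ we have not proved the exponent 2 for arbitrary real input. Bit lengths are needed only to bound the search range $U$ in Lemma 8. All our bounds count arithmetic operations, not bit operations.
- The algorithms of [14,18] are deterministic, whereas ours are randomized except for Theorem 1(a) with $p\le\sqrt n$. We do not know whether the other bounds can be attained deterministically.
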